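# Reducing Concave Programs to Polynomially Many Subproblems when the Optimal Slacks and Multipliers Have Bounded Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffrion reduced the maximization of a strictly concave function over a convex set, subject to $m$ linear inequalities, to subproblems in which some inequalities become equations and the rest are ignored. His procedure can require exponentially many of them. We give a deterministic rule that reaches the exact optimum within $O(m^5\log 2m\kappa)$ subproblems of the same kind. Here $\kappa$ bounds the ratio between any two positive optimal slacks and between any two positive optimal multipliers; it need not be known. As in the original reduction, optima and multipliers are assumed to exist and to be computed exactly. No smoothness, Lipschitz constant, curvature bound or optimality gap enters the count. A logarithmic smoothed bound follows for bounded, strictly feasible programs. We do not obtain a bound polynomial in $m$ alone.

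## 1. Introduction

Let $f$ be strictly concave on a convex set $X\subseteq\mathbb R^n$, let $M$ be a set of $m\ge1$ indices, and put $y_i(x)=a_ix+b_i$. We study

$$(\mathrm P)\qquad \text{maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad y_i(x)\ge0,\quad i\in M.$$

Geoffrion [9] solves (P) through the subproblems

$$(\mathrm P_S)\qquad \text{maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad y_i(x)=0,\quad i\in S,$$

and, when adding a violated constraint $j$ has made $(\mathrm P_S)$ infeasible,

$$(\mathrm L_S^j)\qquad \text{maximize}_{x\in X}\ y_j(x)\quad\text{subject to}\quad y_i(x)=0,\quad i\in S-j.$$

The following two assumptions, on which [9] also relies, are in force throughout.

**(A)** (P) has an optimal solution $x^*$, with value $v^*$ and slacks $y^*=y(x^*)$. It has multipliers $u^*\ge0$ with $u^*\cdot y^*=0$ and $f(x)+u^*\cdot y(x)\le v^*$ on $X$.

**(B)** The feasibility of $(\mathrm P_S)$ can be decided. Each feasible subproblem that arises is solved exactly, and generalized Lagrange multipliers are returned with its solution. If the multipliers are not unique, any choice may be returned.

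The main theorem of [9] says that, at a nonoptimal trial set $S$, at least one violated constraint or negative multiplier points toward an optimal set. Trying all of them gives termination in $d^0$ generations, where $d^0$ is the distance from the initial set to the nearest optimal set. The number of trial sets is at most $\sum_{k\le d^0}\binom mk$, and it can be exponential in $d^0$ (see §4). The same is true of the earlier quadratic method of Theil and van de Panne [16].

We replace this count by one that is polynomial in $m$ and in the logarithm of a single ratio. The *spread* of a nonnegative vector is its largest positive component divided by its smallest positive component, or 1 if the vector is zero. Put

$$\kappa=\max\{\operatorname{spread}(y^*),\ \operatorname{spread}(u^*)\}.$$

If $u^*$ is not unique, any choice may be used. We shall show that $O(m^5\log 2m\kappa)$ subproblems suffice. The number $\kappa$ involves only the optimal slacks and multipliers. The objective may be arbitrarily flat, steep or nonsmooth, $X$ may be arbitrarily thin, and strict complementarity is not required.

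Later work on such reductions falls into three groups.

The first is combinatorial. Gärtner and Schurr [8] related strictly convex programs to unique sink orientations of cubes. Randomized pivoting takes $\exp(O(\sqrt m))$ steps on abstract optimization problems [7] and on acyclic orientations; see Hansen and Zwick [12] for the latter. Baligács, Disser and Mosis [1] proved a superpolynomial lower bound for acyclic orientations, although their instances are not known to come from concave programs. These pivoting rules are unaffected by rescaling the constraints, so a bound on $\kappa$ does not improve their worst case (§4).

The second concerns quadratic objectives. Wolfe's method [17] can take exponentially many steps [5]. Fujishige, Kitahara and Végh [6] bound related methods in terms of a condition measure of the matrix.

The third is geometric. Cutting plane methods [10, 13] approximate the optimal value of a general concave program, but exact identification of the binding constraints requires further information. Dadush, Végh and Zambelli [4] obtain exact solutions for polyhedra given by a separation oracle, with a bound logarithmic in a condition number of the defining system. We know of no earlier polynomial bound for the subproblems of [9] that is free of quantitative assumptions on $f$ and $X$.

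Several of our tools are borrowed. The ratio test comes from Wolfe's minor cycle [17], and the use of centroids from Levin [13]. That a nearly nonnegative vector can certify a zero component is the principle of Chubanov's method [3], and a similar principle is used in [4]. Comparing a threshold with an unknown optimum by an auxiliary run is in the spirit of Megiddo [14]. Two devices are introduced here. One restricts the ratio test so that cuts are never spent on a direction in which the search region is already thin. The other decides on which side of a given level $v^*$ lies by making provisional decisions, some of which may be wrong.

Section 2 describes the procedure and §3 proves the bound. Section 4 gives examples, §5 treats randomly perturbed programs, and §6 discusses extensions and limitations.

## 2. The reduction procedure

If $(\mathrm P_S)$ is feasible, write $x^S$ for its solution, $v_S=f(x^S)$ and $y^S=y(x^S)$. Let $u^S$ be its multiplier vector, extended by zeros outside $S$. Then

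$$f(x)+u^S\cdot y(x)\le v_S\qquad(x\in X).\tag{1}$$

If $(\mathrm P_S)$ is infeasible, put $v_S=-\infty$. Suppose in addition that $(\mathrm P_{S-j})$ is feasible and $y_j^{S-j}<0$. By convexity the optimal value of $(\mathrm L_S^j)$ is then negative. Let $u^S$ consist of its multipliers on $S-j$, a 1 in position $j$, and zeros elsewhere. Then

$$u^S\cdot y(x)<0\qquad(x\in X).\tag{2}$$

The procedure keeps two disjoint sets: $D$, the constraints that are dropped, and $E$, those imposed as equations. The remaining indices form $F=M-D-E$. A subscript $F$ denotes restriction to these indices. Given an estimate $K\ge1$ of $\kappa$, put

$$\varepsilon=\frac1{2mK},\qquad \gamma=\varepsilon\Big(\frac\varepsilon2\Big)^m,\qquad \rho=\frac{\gamma}{2m(m+1)}.$$

**The routine CUT$(D,E,\theta)$.** The input has $F\ne\varnothing$ and a level $\theta\in[-\infty,\infty)$. The output is a level $t\ge\theta$, an index $j\in F$ and, if $t>\theta$, an index $i\in F$. The routine accumulates a list $G$ of vectors in $\mathbb R^F$, which defines

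$$C=\{y\in\mathbb R^F: g\cdot y\le0\ \ \forall g\in G\},\qquad Q=\{y\in[0,2]^F: g\cdot y\le\rho\ \ \forall g\in G\}.$$

An index $k\in F-S$ is *live at* $S$ if some $p\in C$ satisfies

$$\|p\|_\infty\le1,\qquad p_{S\cap F}=0,\qquad p_k<-\varepsilon .$$

For fixed $C$, enlarging $S$ can only reduce the set of live indices.

*Step 1.* Put $t=\theta$ and $G=\varnothing$. If $(\mathrm P_E)$ is infeasible, return with any $j\in F$.

*Step 2.* If $C$ misses the cube $[\varepsilon,1]^F$, find a convex combination $\bar g$ of $G$ that is positive on this cube; one exists by the minimax theorem. Let $j$ index a largest component of $\bar g$, and return. Otherwise let $c$ be the centroid of $Q$, and put $z=c$ and $S=E$.

*Step 3.* Solve the subproblem for $S$. If $v_S\le t$, go to Step 5. Otherwise put $h=y^S_F$. If $h_k\ge0$ for every live $k$, raise $t$ to $v_S$, let $i$ index a largest component of $h$, and go to Step 5.

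*Step 4.* Among the live $k$ with $h_k<0$, let $l$ minimize $z_k/(-h_k)$, and call the minimum $\lambda$. Replace $z$ by $z+\lambda h$ and $S$ by $S\cup l$. Go to Step 3.

*Step 5.* Put $g=u^S_F$. If $g=0$, return with any $j\in F$. Otherwise append $g/\|g\|_1$ to $G$ and go to Step 2.

The passage from Step 2 to the next Step 5 is called a *descent*. Each index added in Step 4 is violated at the preceding solution, so $u^S$ is defined even if the last set of a descent is infeasible.

**The routine COMPARE$(D,E,\theta)$.** Here $\theta$ is finite. Start with copies $D'=D$ and $E'=E$. While $D'\cup E'\ne M$, call CUT$(D',E',\theta)$. If it returns $t=\theta$, add $j$ to $E'$; otherwise add $i$ to $D'$. Finally compute $v_{E'}$. Report "above" if $v_{E'}>\theta$ and "below" otherwise. The sets $D$ and $E$ are not changed.

**A pass with estimate $K$.** Start with $D=E=\varnothing$. While $F\neq\varnothing$, do the following.

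1. Call CUT$(D,E,-\infty)$.
2. If $t=-\infty$, or if COMPARE$(D,E,t)$ reports "above", add $j$ to $E$. Otherwise add $i$ to $D$. (Here $t,i,j$ are the outputs of the call just made in item 1.)

When $F=\varnothing$, solve $(\mathrm P_E)$.

The full procedure makes passes with $K=2m,\ (2m)^2,\ (2m)^4,\dots$.

*Remark 1.* As in Step 2 of [9], each $x^S$ is tested for optimality, and the procedure stops at the first success. If some $K\ge\kappa$ is known, the test is unnecessary: make one pass and take the best $x^S$ that is feasible for (P).

*Remark 2.* An unrestricted ratio test also yields valid cuts. Those cuts could, however, go on shaving a thin slab without revealing anything about the binding constraints. Restricting Step 4 to live indices prevents this.

*Remark 3.* A good initial set remains useful. Alternating subproblems between this procedure and that of [9] costs at most twice the smaller of the two counts, plus one.

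## 3. Proof of convergence

**THEOREM.** *Under* (A) *and* (B), *every pass uses $O(m^5\log 2mK)$ subproblems, and a pass with $K\ge\kappa$ encounters a set $S$ with $x^S=x^*$. The full procedure therefore encounters $x^*$ within*

$$O(m^5\log 2m\kappa)$$

*subproblems. The implied constants are absolute.*

Fix the pair $(x^*,u^*)$ that defines $\kappa$. Call $D$ *sound* if $u^*_D=0$, and call $E$ *sound* if $y^*_E=0$. The theorem rests on four lemmas. The first two hold for every $K\geq 1$, whether or not $D$ and $E$ are sound.

**LEMMA 1.** *A descent uses at most $m+2$ subproblems. The vector $g$ at its end satisfies $g\cdot c\ge0$. Moreover, some $p$ in the current cone $C$ has $\|p\|_\infty\le1$ and $|g\cdot p|\ge(\varepsilon/2)^m\|g\|_1$.*

**LEMMA 2.** *CUT returns after $O(m^3\log 2mK)$ subproblems.*

In the next two lemmas, suppose that $K$ is at least the spreads of $y_F^*$ and $u_F^*$, and that no subproblem solved has $x^S=x^*$.

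**LEMMA 3.** *The output of CUT has the following properties.*

(a) *If $E$ is sound and $v^*\ge t$, then $y_j^*=0$.*

(b) *If $t>\theta$, $D$ is sound and $v^*\le t$, then $u_i^*=0$.*

**LEMMA 4.** *If $D$ and $E$ are sound, then COMPARE reports "above" only if $v^*>\theta$, and "below" only if $v^*<\theta$.*

We first record the inequalities that will be needed. By (1) and (2), if $(\mathrm P_S)$ is feasible, then

$$v_T\le v_S\quad\Longrightarrow\quad u^T\cdot y^S\le0.\tag{3}$$

A strictly concave Lagrangian has at most one maximizer. Hence, unless $x^S=x^*$,

$$v_S\le v^*\ \Longrightarrow\ u^S\cdot y^*<0,\qquad\qquad v_S\ge v^*\ \Longrightarrow\ u^*\cdot y^S<0.\tag{4}$$

For infeasible $S$ the first implication is (2).

All sets used by CUT satisfy $E\subseteq S\subseteq E\cup F$, so $u^S_D=0$ and $y^S_E=0$. The product in (3) may therefore be restricted to $F$. So may $u^S\cdot y^*$ when $E$ is sound, and $u^*\cdot y^S$ when $D$ is sound.

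The level $t$ never decreases, so every member of $G$ comes from a set of value at most $t$. It follows from (3) that each vector $h$ formed in Step 3 lies in $C$.

*Proof of Lemma 1.* Let $E=S_0\subset S_1\subset\dots\subset S_r=S$ be the sets of the descent, with $S_s=S_{s-1}\cup l_s$. Then $r\le m$, and only the last set can be infeasible. This gives the count.

Throughout the descent, $z$ vanishes on the current $S\cap F$ and is nonnegative on the live indices. Indeed, this holds initially because $c\ge0$. Step 4 preserves it because $h$ vanishes on $S\cap F$, $\lambda$ is chosen by the ratio test, and no index becomes live. In particular every $\lambda$ is nonnegative, and at the end

$$z=c+\sum_{s<r}\lambda_s\,y_F^{S_s},\qquad\lambda_s\ge0.$$

The vector $g$ is supported on $S\cap F$, so $g\cdot z=0$. Also $v_S\le v_{S_s}$, so (3) gives $g\cdot y_F^{S_s}\le0$. Hence $g\cdot c\ge0$.

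If $g=0$, take $p=0$. Otherwise $r\ge1$. Since $l_s$ was live at $S_{s-1}$, there is $p^s\in C$ with $\|p^s\|_\infty\le1$ that vanishes at $l_1,\dots,l_{s-1}$ and has $p^s_{l_s}<-\varepsilon$. Put

$$w=\max_s|g\cdot p^s|,\qquad \sigma_s=w+\sum_{q>s}|g_{l_q}|.$$

Expanding $g\cdot p^s$ gives $\varepsilon|g_{l_s}|\le\sigma_s$. Thus $\sigma_{s-1}=\sigma_s+|g_{l_s}|\le(2/\varepsilon)\sigma_s$. Since $\sigma_r=w$, we obtain $\|g\|_1\le\sigma_0\le(2/\varepsilon)^m w$. ∎

*Proof of Lemma 2.* Let $\nu=|F|$. We use two classical facts about a convex body $Q\subset\mathbb R^\nu$ with centroid $c$:

- Every closed halfspace containing $c$ contains at least $1/e$ of the volume of $Q$ (Grünbaum [11]).
- For every $g$, $\ \max_Q g\cdot y-g\cdot c\ge(\max_Q g\cdot y-\min_Q g\cdot y)/(\nu+1)$ (Minkowski and Radon; see [2]).

Whenever a descent begins, there is a point $q\in C\cap[\varepsilon,1]^F$. The members of $G$ have unit 1-norm, so $q+[0,\rho]^F\subseteq Q$. Thus

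$$\operatorname{vol}Q\ge\rho^\nu.\tag{5}$$

Suppose the descent ends with $g\ne0$, normalized so that $\|g\|_1=1$. Take $p$ from Lemma 1. Both $q$ and $q+\varepsilon p$ lie in $C\cap[0,2]^F\subseteq Q$. Hence $g\cdot y$ varies by at least $\gamma$ over $Q$, and a maximizer $y^\circ$ of $g\cdot y$ on $Q$ satisfies

$$g\cdot y^\circ-g\cdot c\ge\frac{\gamma}{m+1}.$$

Apply the map $y\mapsto y+(y^\circ-y)/2m$ to the set $\{y\in Q:g\cdot y\ge g\cdot c\}$. The image lies in $Q$, and its volume is at least

$$\Big(1-\frac1{2m}\Big)^\nu\frac{\operatorname{vol}Q}{e}\ge\frac{\operatorname{vol}Q}{2e}.$$

On the image, $g\cdot y\ge g\cdot c+\rho\ge\rho$. The new inequality $g\cdot y\le\rho$ therefore removes at least a fraction $1/2e$ of the volume of $Q$.

The initial volume is $2^\nu$. By (5) there are at most $1+2e\nu\ln(2/\rho)=O(m^2\log2mK)$ descents. Lemma 1 completes the count. ∎

*Proof of Lemma 3.* (a) Since $E$ is sound, $x^*$ is feasible in $(\mathrm P_E)$, so the return did not occur at Step 1. Every set $S$ reaching Step 5 has $v_S\le t\le v^*$, and so $u_F^S\cdot y_F^*<0$ by (4). In particular the return did not occur at Step 5. It occurred at Step 2, and $\bar g\cdot y_F^*<0$.

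Write $\bar g=\bar g^+-\bar g^-$ for the decomposition into positive and negative parts. Positivity of $\bar g$ on $[\varepsilon,1]^F$ means that $\|\bar g^-\|_1<\varepsilon\|\bar g^+\|_1$. Hence $\bar g_j>0$ and $\|\bar g^-\|_1<\varepsilon m\bar g_j$. Therefore

$$\bar g_jy_j^*\le\bar g^+\cdot y_F^*<\bar g^-\cdot y_F^*\le\varepsilon m\,\bar g_j\max_{k\in F}y_k^*.$$

Thus $y_j^*<\max_F y_k^*/2K$. Every positive component of $y^*_F$ is at least $\max_Fy_k^*/K$, so $y_j^*=0$.

(b) Consider the last time $t$ was raised, with its set $S$, vector $h$ and cone $C$. We have $v_S=t\ge v^*$, so $u_F^*\cdot h<0$ by (4). In particular $h\neq0$; scale it so that $\|h\|_\infty=1$.

The vector $h$ lies in $C$ and vanishes on $S\cap F$. Any index with $h_k<-\varepsilon$ would therefore be live, with $h$ as witness. But $h$ is nonnegative on the live indices. Hence $h_k\ge-\varepsilon$ for all $k\in F$, and since $\varepsilon<1$ we have $h_i=1$. It follows that

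$$u_i^*<\varepsilon\sum_{k\in F}u_k^*\le\frac{\max_F u_k^*}{2K},$$

and so $u_i^*=0$. ∎

*Proof of Lemma 4.* Restricting a vector does not increase its spread, so Lemma 3 applies to every call made by COMPARE.

Suppose that $v^*\ge\theta$. An index enters $E'$ only when $t=\theta$. By Lemma 3(a) and induction, $E'$ stays sound, whatever enters $D'$. At the end $x^*$ is feasible in $(\mathrm P_{E'})$ and is not its solution. Hence $v_{E'}>v^*\ge\theta$.

Suppose that $v^*\le\theta$. An index enters $D'$ only when $t>\theta$. By Lemma 3(b) and induction, $D'$ stays sound, whatever enters $E'$. At the end $u^*$ is supported on $E'=M-D'$. Either $(\mathrm P_{E'})$ is infeasible, or $u^*\cdot y^{E'}=0$. In both cases $v_{E'}<v^*\le\theta$, using (4) in the second.

The two assertions are the contrapositives of these conclusions. ∎

*Proof of the theorem.* A pass has $m$ rounds. Each makes at most $m+1$ calls of CUT and solves at most one further subproblem. Lemma 2 gives the bound on a pass.

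Let $K\ge\kappa$, and suppose that $x^*$ is not encountered before the last subproblem of the pass. The empty sets are sound. If $D$ and $E$ are sound at the start of a round, Lemma 4 shows that $j$ is added to $E$ only if $v^*\ge t$, and that $i$ is added to $D$ only if $v^*<t$. By Lemma 3 both sets remain sound.

At the end, $y_E^*=0$ and $u^*$ is supported on $E$. Thus $x^*$ is feasible in $(\mathrm P_E)$, and by (A) every feasible point of $(\mathrm P_E)$ has value at most $v^*$. Hence $x^E=x^*$.

Finally, $\log K$ doubles from pass to pass. The first estimate $K\ge\kappa$ has $\log K\le\max\{\log2m,\,2\log\kappa\}$. Summing the bounds for the passes proves the last assertion. ∎

## 4. An example

Take $X=\mathbb R^m$, the constraints $x_i\ge0$, and a set $B\subseteq M$. Let

$$f(x)=-\tfrac12\sum_{i\in B}(x_i+1)^2-\tfrac12\sum_{i\notin B}(x_i-1)^2.$$

All positive optimal slacks and multipliers equal 1, so $\kappa=1$. At a trial set $S\subseteq B$, the violated constraints are those in $B-S$, and no multiplier is negative. Started from $\varnothing$, the procedure of [9] therefore tries all $2^{|B|}$ subsets of $B$, even if repetitions are discarded. The present procedure uses $O(m^5\log 2m)$ subproblems.

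This objective is of course easy to handle by other means. But keep its $x^*$ and $u^*$, and replace $f$ by $\psi(x)-u^*\cdot x$, where $\psi$ is *any* strictly concave function on $\mathbb R^m$ maximized at $x^*$. Then $\kappa$ is still 1, and, subject to (B), the same bound holds uniformly in $\psi$.

Nor is the class $\kappa=1$ combinatorially special. In an arbitrary program, divide constraint $i$ by $y_i^*$ if $y_i^*>0$, and multiply it by $u_i^*$ if $u_i^*>0$. The result has $\kappa=1$. No solution $x^S$, value $v_S$, or sign of a slack or multiplier has changed. A rule that is invariant under rescaling of the constraints therefore has the same worst case for $\kappa=1$ as in general. This includes every rule based only on signs and objective values. The gain in the theorem comes from using magnitudes.

## 5. Application to randomly perturbed programs

A small random perturbation makes $\log\kappa$ small, whatever the objective. The argument is of the type used for linear programs by Spielman and Teng [15].

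**COROLLARY 1.** *Let $X$ be compact and convex, and let $f$ be upper semicontinuous and strictly concave. Suppose that $0\le f\le1$ and $|y_i|\le1$ on $X$, and that some $\bar x\in X$ has $y_i(\bar x)\ge r>0$ for all $i$. Let $\beta_i,\tau_i$ $(i\in M)$ be independent and uniform on $[0,\sigma]$, where $0<\sigma\le1$. Consider*

$$\text{maximize}_{x\in X}\ f(x)+\tau\cdot y(x)\quad\text{subject to}\quad y(x)+\beta\ge0.$$

*Almost surely all the optima and multipliers required in* (A) *and* (B) *exist. With exact solution of the subproblems, the expected number needed to encounter the optimum is $O(m^5\log(2m/r\sigma))$.*

*Proof.* Compactness gives attainment, and the strictly feasible point $\bar x$ gives $u^*$. The boundary of the convex set $y_S(X)$ has measure zero. Almost surely, therefore, $-\beta_S$ is an interior point of this set whenever the equations indexed by $S$ are feasible. A finite concave function has a supergradient at each interior point of its domain. Applied to the optimal value functions, this gives multipliers for all the subproblems.

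Let $y^*$ and $u^*$ now refer to the perturbed program. Its objective varies by at most $3m$ on $X$, so (A) at $\bar x$ gives $\sum u_i^*\le3m/r$. Also $y_i^*\le2\le3m/r$.

If $y_i^*>0$, then $x^*$ is the unique solution of the program with constraint $i$ deleted. That solution does not depend on $\beta_i$. Hence

$$\Pr(0<y_i^*<\eta)\le\eta/\sigma.$$

For the multipliers, condition on all variables except $\beta_i$ and $\tau_i$. Let $\phi(s)$ be the maximum of $f+\sum_{k\ne i}\tau_ky_k$ subject to $y_i(x)=s$ and the other perturbed constraints. The function $\phi$ is concave on an interval and does not depend on $\beta_i$ or $\tau_i$.

If $u_i^*>0$, then $y_i(x^*)=-\beta_i$, and (A) shows that $-(\tau_i+u_i^*)$ is a supergradient of $\phi$ at $-\beta_i$. Almost surely $-\beta_i$ is neither an endpoint of the interval nor a kink of $\phi$. In that case $u_i^*=-\phi'(-\beta_i)-\tau_i$. Hence

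$$\Pr(0<u_i^*<\eta)\le\eta/\sigma.$$

A union bound gives $\Pr(\kappa>\lambda)\le6m^2/(r\sigma\lambda)$ for $\lambda\ge1$. Thus $\mathbb E\ln\kappa\le1+\ln(6m^2/r\sigma)$, and the theorem applies. ∎

## 6. Discussion

**6.1. Exceptional constraints and prior information.** A few extreme slacks or multipliers need not spoil the bound. Let $\kappa_k$ be the least value of $\kappa$ obtainable by disregarding the components in a set of at most $k$ indices.

**COROLLARY 2.** *Under* (A) *and* (B), *for each given $k$, the optimum can be encountered within $O((2m+1)^k\,m^5\log2m\kappa_k)$ subproblems.*

*Proof.* For each estimate $K$, make one pass from every disjoint pair $(D,E)$ with $|D\cup E|\le k$. There are at most $(2m+1)^k$ such pairs. Every index has $u_i^*=0$ or $y_i^*=0$, so one pair is sound and covers exactly the disregarded indices. Lemmas 3 and 4 use only the spreads on $F$. The proof of the theorem therefore applies to the pass from that pair. ∎

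Prior information about magnitudes can also be used. If the optimal slacks and multipliers of a similar program are known, the constraints can be rescaled with them as in §4. The theorem then applies with the value of $\kappa$ after rescaling.

**6.2. Work outside the subproblems.** Deciding whether an index is live, and finding $\bar g$, are explicit linear programs. Only the centroid is expensive, and it can be avoided at the cost of one more factor of $m$.

To do so, maintain an ellipsoid containing $Q$ and use its center as $c$. If the center is outside $[0,2]^F$, cut with a face of that cube instead of making a descent. Lemma 1 needs only $c\ge0$. By the proof of Lemma 2, the ellipsoid has half-width at least $\gamma/2$ along each new $g$. The new inequality passes at most $\rho$ beyond the center, and $\rho/(\gamma/2)\le1/2m$. The shallow-cut ellipsoid method [10, §3.3] thus reduces the volume by a factor $\exp(-\Omega(1/m))$ at each step, while (5) still holds.

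This version uses $O(m^6\log2m\kappa)$ subproblems. Its remaining work consists of polynomially many explicit linear programs and real arithmetic operations, including square roots.

**6.3. Limitations.** The theorem is weakly polynomial: the dependence on $\log\kappa$ has not been removed. When $\kappa$ is enormous the subexponential pivoting bounds can be better, and when $d^0$ is very small so can the procedure of [9]. The analysis assumes exact solutions, and we have made no computational tests. We do not know whether every strictly concave program can be reduced to a number of subproblems $(\mathrm P_S)$ and $(\mathrm L_S^j)$ that is polynomial in $m$ alone.
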